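# PERFORMATIVE MEAN FIELD GAMES WITH LOGIT PLAYERS: A STAIRCASE OF DEPLOYMENT COMPLEXITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many deployments are needed to stabilize a performative mean field game when repeated retraining fails. Retraining is known to converge if the Sobolev sensitivity $\varepsilon$ of the data is smaller than the strong monotonicity $\alpha$ of the game. We impose sensitivity and monotonicity on all population distributions, allow any $\varepsilon>0$, and let the players follow a logit rule with temperature $\tau>0$. The single threshold $\alpha$ is then replaced by an unbounded sequence $\varepsilon_1\le\varepsilon_2\le\cdots$, determined by the largest possible covariance eigenvalues of the population's decisions. Fix the parameters, with $\varepsilon$ equal to none of the thresholds, and let $k$ be the number of thresholds below $\varepsilon$. With unrestricted computation, the worst-case number of deployments needed to reach residual $\delta$ is $\Theta(\log(1/\delta))$ for $k=0$, $\Theta(\log^2(1/\delta))$ for $k=1$, and $\Theta(\delta^{1-k})$ for $k\ge2$. The upper bounds are deterministic, and the lower bounds hold for randomized learners. For one player type and the space $H^1[-1,1]$, the thresholds are exactly $\varepsilon_j=\alpha+2j\tau\coth(1/j)$.

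## 1 INTRODUCTION

In a performative mean field game (Anonymous, 2027), the decisions of a large population shift the data on which its members optimize. Merchants' prices change the demand they face, and traders' positions change their signals. A population distribution is *performatively stable* if it is an equilibrium for the data that it induces.

Anonymous (2027) proves that repeated retraining reaches such a distribution at rate $\varepsilon/\alpha$ when $\varepsilon<\alpha$. For larger $\varepsilon$, that paper adds a congestion penalty and obtains a stable equilibrium of the penalized game. It leaves bounded rationality as future work, although its trading experiment already uses entropy-regularized, or *logit*, players.

We determine how far the condition $\varepsilon<\alpha$ can be relaxed for logit players, and at what cost, when the output must be stable without a penalty. The space of population distributions is infinite-dimensional, so general fixed-point algorithms give no polynomial bound. Nevertheless, the number of deployments is polynomial in the inverse accuracy for every fixed $\varepsilon$. We find its exact order outside a discrete set of values of $\varepsilon$.

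**Example.** *(Pricing) Merchants of a single type choose a price adjustment in $[-1,1]$ at temperature $\tau$, and sensitivity is measured in $H^1$. The thresholds for $(\varepsilon-\alpha)/\tau$ are $2j\coth(1/j)$. In the worst case over such games, the first four regimes are as follows, with endpoints rounded.*

| $(\varepsilon-\alpha)/\tau$ | Deployments needed for residual $\delta$ |
|---|---|
| below 2.626 | $\Theta(\log(1/\delta))$ |
| between 2.626 and 8.656 | $\Theta(\log^2(1/\delta))$ |
| between 8.656 and 18.662 | $\Theta(1/\delta)$ |
| between 18.662 and 32.664 | $\Theta(1/\delta^2)$ |

Logit players respond weakly in directions where their decisions have small variance. Near any population distribution, only finitely many directions can therefore amplify the feedback. The difficulty is that these directions change with the distribution, and a fixed subspace that works everywhere can require polynomially larger dimension (Theorem 4(c)). Our algorithm uses different subspaces in different regions and joins the regions through the fixed-point index.

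### 1.1 Contributions

1. **Tight Deployment Complexity:** In Section 3, we give matching upper and lower bounds for fixed $\alpha,\varepsilon,\tau$ whenever $\varepsilon$ is not a threshold. The upper bounds tolerate estimation errors proportional to the target residual.
2. **Algorithm Design:** In Section 4, we attain these bounds by retraining with a congestion term of rank $k$ and searching over its $k$-dimensional anchor. The guarantee counts deployments and does not bound computation.
3. **Evaluation of the Thresholds:** In Section 5, we compute the thresholds in the example. For $H^s$ in dimension $d$, we show that $\varepsilon_j-\alpha$ has order $\tau j^{2s/d}$ if there is one type or the type density is bounded below on a cube.

### 1.2 Related Work

**Performative Prediction.** The contraction condition originates with Perdomo et al. (2020). Just beyond it, Anagnostides et al. (2026) prove PPAD-hardness and a query lower bound exponential in the ambient dimension. Farina & Perdomo (2026) obtain nearly optimal deployment bounds for stable *mixtures*. A mixture is a lottery over deployments, each inducing its own data, whereas we require one stable population distribution.

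**Mean Field Games.** Logit equilibria are due to McKelvey & Palfrey (1995). Cui & Koeppl (2021) show that sufficiently high temperature makes equilibrium iteration contractive. Bayraktar et al. (2026) treat monotone static games by mirror-prox, and Yardim et al. (2024) prove PPAD-completeness for Lipschitz mean field games. We know of no earlier tight deployment bounds for mean field games at low temperature.

**Fixed Points.** In fixed dimension $n\ge2$, Brouwer fixed points cost $\Theta(\delta^{1-n})$ queries (Hirsch et al., 1989; Chen & Deng, 2008; Chen & Teng, 2007). We borrow bisection by degree from this work, and our lower bound for $k\ge2$ is a reduction from Chen & Teng's theorem. Our construction for $k=1$ adapts the hidden-curve idea of Etessami et al. (2020).

Reduction to finitely many determining modes is classical (Foias & Prodi, 1967; Amann & Zehnder, 1980), as is stabilization through those modes (Shroff & Keller, 1993; Azouani & Titi, 2014). Our contribution is to show that the *local* number of modes gives the exact *global* query complexity. The eigenvalue estimates use the partition method of Birman & Solomyak (1967), and the exact formula is an analogue of Krein's (1955) extremal bound for strings.

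## 2 PROBLEM STATEMENT

### 2.1 Performative Mean Field Game with Logit Players

The type space $\Theta$ and the decision space $\mathcal X$ are closures of bounded Lipschitz domains. We also allow $\Theta$ to be one point. Let $\Omega=\Theta\times\mathcal X$ have dimension $d$, fix an integer $s>d/2$, and put $H=H^s(\Omega)$.

We identify a measure $m$ with its Riesz representative in $H$. Thus $\langle f,m\rangle=\int f\,dm$, and $\|m\|$ is the $H^{-s}$ norm. Let $K$ be the set of probability measures on $\Omega$ with a given type marginal $\mu$. Since $H$ embeds compactly in $C(\Omega)$, the set $K$ is compact and convex, and its norm topology is that of weak convergence.

Write $\mathcal L(a,m)\in H$ for the expected loss, as a function of $(\theta,x)$, when the data are induced by $a\in K$ and the population plays $m\in K$.

**Definition 1** (Admissible Game)**.** *For $\alpha\ge0$ and $\varepsilon>0$, a game $\mathcal L$ is admissible if each $\mathcal L(a,\cdot)$ is continuous from $K$ to $C(\Omega)$ and, for all $a,a',m,m'\in K$,*

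$$\|\mathcal L(a,m)-\mathcal L(a',m)\|\le\varepsilon\|a-a'\|,\qquad \langle\mathcal L(a,m)-\mathcal L(a,m'),m-m'\rangle\ge\alpha\|m-m'\|^2.\tag{1}$$

These are the conditions of Anonymous (2027), imposed on all of $K$ because our learner may leave the retraining trajectory. The admissible games form a convex set.

For $f\in H$, define the logit distribution

$$S(f)(d\theta,dx)=\mu(d\theta)\,\frac{e^{f(\theta,x)}\,dx}{\int_{\mathcal X}e^{f(\theta,x')}\,dx'}.$$

The equilibrium at temperature $\tau>0$ for the data induced by $a$ is the solution $m=T(a)$ of

$$m=S\big(-\mathcal L(a,m)/\tau\big).\tag{2}$$

It exists and is unique (Lemma 1). Repeated retraining is the iteration of $T$.

### 2.2 Deployment Complexity

A learner knows $\Omega,\mu,s,\alpha,\varepsilon,\tau$. It may *deploy* any $a\in K$ and observe the induced data distributions, which determine $\mathcal L(a,\cdot)$.

**Definition 2** (Deployment Complexity)**.** *A distribution $a$ is $\delta$-stable if its residual $\|a-T(a)\|$ is at most $\delta$, and stable if $a=T(a)$. We write $Q(\delta)$ for the least number of deployments with which a randomized learner outputs a $\delta$-stable distribution with probability at least $2/3$ in every admissible game.*

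Constants in asymptotic notation may depend on the learner's known parameters. They do not depend on $\delta$ or on the game.

## 3 THEORETICAL GUARANTEES

### 3.1 Sensitivity Thresholds

The average conditional variance of $f\in H$ under $m\in K$ is

$$V_m(f)=\int_\Theta \operatorname{Var}_{m(\cdot|\theta)}\big(f(\theta,\cdot)\big)\,\mu(d\theta)=\inf_{v\in C(\Theta)}\int_\Omega\big(f-v(\theta)\big)^2dm.\tag{3}$$

Since $V_m(f)\le\|f\|_\infty^2$, we have $V_m(f)=\langle f,\Gamma_mf\rangle$ for a compact positive operator $\Gamma_m$. Let $\lambda_1(m)\ge\lambda_2(m)\ge\cdots$ be its eigenvalues.

**Definition 3** (Thresholds)**.** *Set $\varepsilon_0=0$ and, for $j\ge1$,*

$$\lambda_j^*=\sup_{m\in K}\lambda_j(m),\qquad \varepsilon_j=\alpha+\tau/\lambda_j^*.$$

The thresholds are finite by Lemma 2 and tend to infinity by Theorem 4(a).

### 3.2 Matching Upper and Lower Bounds

Put $R_0(\delta)=\log(1/\delta)$, $R_1(\delta)=\log^2(1/\delta)$, and $R_k(\delta)=\delta^{1-k}$ for $k\ge2$.

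**Theorem 1.** *If $\varepsilon<\varepsilon_{k+1}$, a deterministic learner finds a $\delta$-stable distribution of every admissible game with $O(R_k(\delta))$ deployments as $\delta\to0$.*

**Theorem 2.** *If $\varepsilon>\varepsilon_k$, then $Q(\delta)\ge cR_k(\delta)$ for some $c>0$ and all small $\delta$. If $\varepsilon>\varepsilon_1$, there is also an admissible game in which repeated retraining cycles.*

Together, the two theorems give

$$Q(\delta)=\Theta(R_k(\delta))\qquad\text{whenever }\varepsilon_k<\varepsilon<\varepsilon_{k+1}.$$

The proofs are in Appendices C and D.

The form of bounded rationality matters. Anonymous (2027) suggests letting only a fraction $w\in(0,1]$ of the players best respond. If the others follow a fixed $\nu\in K$, then $T(a)$ becomes the point $m$ of $K_w=wK+(1-w)\nu$ with $\langle\mathcal L(a,m),m'-m\rangle\ge0$ for all $m'\in K_w$. The reduction of Anagnostides et al. (2026) then applies in every dimension.

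**Proposition 1.** *In this alternative model, if $\varepsilon>\alpha>0$, the deployment complexity grows faster than every power of $1/\delta$.*

### 3.3 Finite Sample Analysis

Suppose that deploying $a$ returns only an estimate $\widehat{\mathcal L}(a,\cdot)$, continuous as in Definition 1, with

$$\|\widehat{\mathcal L}(a,m)-\mathcal L(a,m)\|\le\sigma\qquad\text{for all }m\in K.$$

This is the event in Assumption 1 of Anonymous (2027), again imposed on all of $K$.

**Theorem 3.** *If $\varepsilon<\varepsilon_{k+1}$, there is $c>0$ such that Theorem 1 remains true with these observations whenever $\sigma\le c\delta$.*

## 4 ALGORITHM

For $k=0$, the learner simply retrains. Suppose that $k\ge1$ and $\varepsilon<\varepsilon_{k+1}$, and choose

$$\max(0,\varepsilon-\alpha)<\kappa<\tau/\lambda_{k+1}^*.$$

**Local modes.** Lemma 3 provides $r>0$, finitely many centers $c_i\in K$, and orthogonal projections $P_i$ of rank $k$. Every point of $K$ is within $r/2$ of a center, and

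$$V_m(f)\le(\tau/\kappa)\|f\|^2\qquad\text{if }P_if=0\text{ and }\|m-c_i\|\le2r.\tag{4}$$

These objects do not depend on the game. Identify the range of $P_i$ with $\mathbb R^k$. An *anchored step* with anchor $z\in\mathbb R^k$ deploys the current distribution $a$ and replaces it by a solution of

$$m=S\Big(-\big[\widehat{\mathcal L}(a,m)+\kappa(P_im-z)\big]/\tau\Big).\tag{5}$$

A solution exists by Schauder's theorem. The added congestion term vanishes when $P_im=z$.

**Cubes.** Set

$$\rho=\frac{\varepsilon}{\alpha+\kappa}<1,\qquad A=\frac{2(\kappa\sqrt k+1)}{\alpha+\kappa-\varepsilon},\qquad B=\Big(1+\frac{\varepsilon}{\varepsilon_1}\Big)A+\frac1{\varepsilon_1},\qquad h_0=\frac r{8A}.$$

Choose $n_0$ with $\rho^{n_0}\le1/16$. Let $h=2^{-J}h_0$, where $J\ge0$ is the least integer with $Bh\le\delta/2$. Tile $\mathbb R^k$ by closed *base cubes* of side $h_0$, and subdivide them dyadically down to *finest cubes* of side $h$.

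**Probes and sweeps.** To *probe* $(i,C)$, perform $n_0$ anchored steps with the center of $C$ as anchor, and call the result $\hat m_i(C)$. Start from $c_i$ if $C$ is a base cube, and from the result for its parent otherwise.

To *sweep* $(i,C)$, probe all dyadic subcubes of $C$ that touch $\partial C$, from $C$ itself down to side $h$. For each finest one, deploy the result and compute its residual using any solution of (2) with $\widehat{\mathcal L}$. If that residual is at most $\delta/2$, halt and output the result.

**The index.** Call an admissible game *consistent* if it is within $h$ of every observation so far, in $H$ norm and uniformly in $m$. Below, "index" means the fixed-point index (Theorem 5) of the map $T$ of a consistent game. We prove that all consistent games give the same value, so computing it needs no deployment.

> **Algorithm 1** Low-Rank Anchored Retraining
>
> 1. For every $i$, sweep every base cube $C$ that meets $P_iK$.
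> 2. For each such pair with $\|\hat m_i(C)-c_i\|\le5r/8$, form the block
> $$W=\{m\in K:\ P_im\in\operatorname{int}C,\ \|m-\hat m_i(C)\|<r/4\}.$$
> 3. List the blocks as $W_1,W_2,\dots$. Choose a set $U=W_j\setminus\bigcup_{l<j}\overline{W_l}$ of nonzero index, and let $(i,C)$ be the pair of $W_j$.
> 4. Sweep the $2^k$ children of $C$. Choose a child $C'$ for which $U'=\{m\in U:P_im\in\operatorname{int}C'\}$ has nonzero index.
> 5. Set $(U,C)\leftarrow(U',C')$ and return to step 4.

## 5 EVALUATION OF THE THRESHOLDS

**Theorem 4.** *The following hold with positive constants $c,c'$ depending only on $\Omega,\mu,s$.*

*(a) We have $\lambda_j^*\le c'j^{-2s/d}$. If there is one type, or if $\mu$ dominates a positive multiple of Lebesgue measure on a cube, then also $\lambda_j^*\ge cj^{-2s/d}$.*

*(b) For one type, $\mathcal X=[-1,1]$ and $\|f\|^2=\int(f^2+f'^2)$, we have $\lambda_j^*=\tanh(1/j)/(2j)$.*

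*(c) For one type, suppose that an orthogonal projection $P$ satisfies $V_m(f)\le\lambda\|f\|^2$ for all $m\in K$ and $f\in\ker P$. Then $1+\operatorname{rank}P\ge c\lambda^{-d/(2s-d)}$.*

Under the condition in (a), the number of thresholds below $\varepsilon$ has order $((\varepsilon-\alpha)/\tau)^{d/(2s)}$ when this ratio is large. Part (c) explains why the projections must vary. In the pricing example, the local rank has order $\sqrt{(\varepsilon-\alpha)/\tau}$. A single projection satisfying (4) on all of $K$ needs rank at least of order $(\varepsilon-\alpha)/\tau$.

## 6 CONCLUSION

With logit players, the failure of retraining is the first of infinitely many transitions. Passing the first threshold costs one additional logarithm. Passing the second makes the cost linear in $1/\delta$, and each later threshold, counted with multiplicity, adds a factor $1/\delta$.

Our bounds need not match when $\varepsilon$ equals a threshold. We also do not control the constants as $\varepsilon$ approaches a threshold or as $\tau\to0$, and we do not bound the work needed to compute the index.

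## A AUXILIARY DEFINITIONS AND THEOREMS

Open sets and boundaries in $K$ are taken relative to $K$.

**Theorem 5** (Fixed-Point Index (Granas & Dugundji, 2003))**.** *Let $K$ be a nonempty compact convex subset of a Hilbert space. For continuous $T:K\to K$ and open $U\subset K$ with no fixed point on $\partial U$, there is an integer $\operatorname{ind}(T,U)$ with these properties.*

1. *We have $\operatorname{ind}(T,K)=1$, and a set of nonzero index contains a fixed point. This includes Schauder's theorem.*
2. *If finitely many disjoint open subsets of $U$ contain all its fixed points, their indices sum to $\operatorname{ind}(T,U)$.*
3. *The index is constant along a continuous homotopy with no fixed point on $\partial U$.*

**Theorem 6** (Randomized Lower Bound (Chen & Teng, 2007))**.** *Fix $k\ge2$. Consider maps $v$ on $\{1,\dots,N\}^k$ whose values are zero or signed coordinate vectors. Require that $y+v(y)$ lies in the grid, and that no two points at $\ell_\infty$ distance one have opposite nonzero values. For large $N$, every randomized algorithm that finds a zero of each such map needs at least $c_kN^{k-1}$ expected queries on some map, where $c_k>0$.*

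**Theorem 7** (Sobolev Estimates (Adams & Fournier, 2003; Brenner & Scott, 2008))**.** *There is a bounded linear extension from $H^s(\Omega)$ to $H^s(\mathbb R^d)$. If $s>d/2$ and $f$ is $L^2$-orthogonal to the polynomials of degree less than $s$ on a cube $C$ of side $\ell$, then*

$$\sup_C|f|^2\le c_{s,d}\,\ell^{2s-d}\sum_{|\beta|=s}\|D^\beta f\|_{L^2(C)}^2.$$

## B LEMMAS ON THE LOGIT RESPONSE

**Lemma 1.** *(a) Let $m=S(f)$, $m'=S(f')$, $\Delta=m'-m$, and $0<t_0\le1$. Let $\Pi$ be an orthogonal projection. If $V_{m+t\Delta}(g)\le\lambda\|g\|^2$ for all $g$ in its range and all $t\in[0,t_0]$, then*

$$\langle f'-f,\Delta\rangle\ge t_0\|\Pi\Delta\|^2/\lambda.$$

*(b) Equation (2) has a unique solution. If $e\in H$ and $m=S(-[\mathcal L(a,m)+e]/\tau)$, then*

$$\|m-T(a')\|\le\big(\varepsilon\|a-a'\|+\|e\|\big)/\varepsilon_1.\tag{6}$$

*Proof.* (a) Let $p,p'$ be the densities of $m,m'$ with respect to $\mu\otimes dx$. The function $\log p'-\log p$ differs from $f'-f$ by a function of $\theta$, and such functions integrate to zero against $\Delta$. Hence

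$$\langle f'-f,\Delta\rangle=\int(p'-p)(\log p'-\log p)=\int_0^1I_t\,dt,\qquad I_t=\int\frac{(p'-p)^2}{p+t(p'-p)}.$$

By Cauchy–Schwarz and (3), $\langle g,\Delta\rangle^2\le V_{m+t\Delta}(g)I_t$. Taking $g=\Pi\Delta$ gives $I_t\ge\|\Pi\Delta\|^2/\lambda$ for $t\le t_0$.

(b) Existence follows from Schauder's theorem. Let $m'$ solve (2) for $a'$. Part (a) with $\Pi=I$ and $t_0=1$, followed by (1), gives

$$\frac{\tau}{\lambda_1^*}\|m-m'\|^2\le-\langle\mathcal L(a,m)+e-\mathcal L(a',m'),m-m'\rangle\le-\alpha\|m-m'\|^2+\big(\varepsilon\|a-a'\|+\|e\|\big)\|m-m'\|.$$

This proves uniqueness and (6). ∎

**Lemma 2.** *For each $j$, we have $\lambda_j(S(f))>0$ for all $f\in H$, and $\lambda_j^*=\sup_{f\in H}\lambda_j(S(f))$.*

*Proof.* The form $V_{S(f)}$ is positive definite on the infinite-dimensional space of polynomials in $x$ with zero integral over $\mathcal X$. This proves the first claim.

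Given $m\in K$, round $x$ to a fine finite net. The conditional laws become $\sum_lp_l(\theta)\delta_{x_l}$. Approximate the $p_l$ in $L^1(\mu)$ by smooth positive functions summing to one, and replace each $\delta_{x_l}$ by a narrow Gaussian density normalized on $\mathcal X$. The result has a smooth positive density, so it equals $S(f)$ for some $f\in H$.

Its conditional laws can be made arbitrarily close to those of $m$ in $\mu$-averaged Wasserstein-1 distance. Thus $V_{S(f)}(g)\to V_m(g)$ for each continuous $g$. By polarization, the convergence is uniform on the unit sphere of any finite-dimensional subspace of $H$. The min-max principle proves the second claim. ∎

## C PROOF OF THEOREMS 1 AND 3

If $k=0$, then $T$ is a contraction by (6). Under retraining with estimated losses, the distances $d_t$ to its fixed point satisfy $d_{t+1}\le(\varepsilon d_t+\sigma)/\varepsilon_1$. The residual is at most $2d_t$, which proves both theorems in this case.

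Now let $k\ge1$, and use the notation of Section 4.

**Lemma 3.** *There are $r$, $c_i$ and $P_i$ with the properties stated in Section 4.*

*Proof.* For an orthogonal projection $P$ of rank $k$, put

$$F_P(m)=\sup\{V_m(f):Pf=0,\ \|f\|\le1\}.$$

By (3), $m\mapsto V_m(f)$ is an infimum of continuous functions and is therefore upper semicontinuous. Also, $\sqrt{V_m(f)}$ is 1-Lipschitz in $f$ for the supremum norm, and the unit ball of $H$ is precompact in that norm. Hence $F_P$ is a uniform limit of finite maxima of upper semicontinuous functions, so it is upper semicontinuous.

The open sets $\{F_P<\tau/\kappa\}$ cover $K$, because projection onto $k$ leading eigenvectors of $\Gamma_m$ gives $F_P(m)\le\lambda_{k+1}^*$. By the Lebesgue number lemma, there is $r>0$ such that every closed ball of radius $2r$ in $K$ lies in one of these sets. Take a finite $r/2$-net as centers. ∎

**Lemma 4.** *Let $m^*$ be stable for some consistent game. Suppose that $\|m^*-c_i\|\le r$ and $P_im^*\in C$, where $(i,C)$ has been probed and $C$ has side $\ell$. Then $\|\hat m_i(C)-m^*\|\le A\ell$.*

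*Proof.* Let $\mathcal L'$ be that game, and consider one step (5) from $a$ to $m$. By consistency, $\widehat{\mathcal L}(a,m)=\mathcal L'(a,m)+e$ with $\|e\|\le h\le\ell$. Put $\Delta=m-m^*$ and $t_0=\min(1,r/\|\Delta\|)$.

The points $m^*+t\Delta$ with $t\le t_0$ are within $2r$ of $c_i$. Lemma 1(a), together with (4) and (1), gives

$$\begin{aligned}\kappa t_0\|(I-P_i)\Delta\|^2&\le-\big\langle\mathcal L'(a,m)-\mathcal L'(m^*,m^*)+e+\kappa(P_im-z),\Delta\big\rangle\\&\le-\alpha\|\Delta\|^2-\kappa\|P_i\Delta\|^2+\big(\varepsilon\|a-m^*\|+(\kappa\sqrt k+1)\ell\big)\|\Delta\|.\end{aligned}$$

Here we used $\|z-P_im^*\|\le\sqrt k\,\ell$. Move the negative terms to the left, where the total is at least $(\alpha+\kappa)t_0\|\Delta\|^2$. We obtain

$$\min(\|\Delta\|,r)\le\rho\|a-m^*\|+(1-\rho)A\ell/2.\tag{7}$$

If $\|a-m^*\|\le8A\ell$, the right side is less than $8A\ell\le r$. In that case (7) bounds $\|\Delta\|$ itself, and the same condition holds at the next step.

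For a base cube, the initial distance is at most $r=8A\ell$. For any other cube, it is at most $2A\ell$ by induction applied to the parent. After $n_0$ steps, the distance is at most $8A\ell/16+A\ell/2=A\ell$. ∎

For small $\delta$ we have $h\ge\delta/(4B)$. Assume $\sigma\le\delta/(4B)$, so that the true game is always consistent. Call a point a *candidate* if it is stable for some consistent game. The set of candidates shrinks as observations accumulate.

**The stopping test.** By (6), the observed residual differs from the residual in any consistent game by at most $h/\varepsilon_1\le\delta/2$. Every output is therefore $\delta$-stable.

Conversely, suppose that a tested finest cube contains $P_im^*$ for a candidate $m^*$ within $r$ of $c_i$. By Lemma 4 and (6), the observed residual is at most $Bh\le\delta/2$, and the algorithm halts. The finest cubes tested in a sweep of $C$ cover $\partial C$. Consequently:

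> $(*)$ After a sweep of $(i,C)$ that does not halt, no candidate $m^*$ within $r$ of $c_i$ has $P_im^*\in\partial C$.

**The blocks.** Suppose that step 1 does not halt. Each candidate $m^*$ is within $r/2$ of some $c_i$. By $(*)$, $P_im^*$ is interior to a base cube $C$. Lemma 4 gives $\|m^*-\hat m_i(C)\|\le r/8$, so the block of $(i,C)$ is formed and contains $m^*$.

The closure of a block lies within $7r/8$ of its center $c_i$. A point $m$ of its boundary has $P_im\in C$, and either $P_im\in\partial C$ or $\|m-\hat m_i(C)\|=r/4$. For a candidate, $(*)$ excludes the first case and Lemma 4 excludes the second.

Thus the sets in step 3 are disjoint and open, contain all candidates, and have no candidate on their boundaries. By $(*)$, the sets $U'$ in step 4 have the same properties with respect to the candidates in $U$.

**The observations determine the index.** Let $\mathcal L_0,\mathcal L_1$ be consistent. Then $\mathcal L_t=(1-t)\mathcal L_0+t\mathcal L_1$ is consistent for every $t\in[0,1]$. Write $T_t$ for its equilibrium map. With $m=T_t(a)$, inequality (6) gives

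$$\|T_t(a)-T_{t'}(a')\|\le\big(\varepsilon\|a-a'\|+|t-t'|\,\|(\mathcal L_1-\mathcal L_0)(a,m)\|\big)/\varepsilon_1.$$

So $T_t$ is a continuous homotopy, and all its fixed points are candidates. Each set in steps 3 and 4 therefore has the same index for all consistent games. Since $\operatorname{ind}(T,K)=1$, additivity ensures that a set of nonzero index can always be chosen.

**Termination and cost.** A chosen set $U$ contains a stable point $m^*$ of the true game, with $P_im^*\in C$ and $\|m^*-c_i\|\le r$. If $C$ were a finest cube, its sweep would already have halted the algorithm. Hence the algorithm halts within $J$ executions of step 4.

A cube has at most $2k\,2^{l(k-1)}$ subcubes of relative depth $l$ that touch its boundary. Each costs at most $n_0+1$ deployments. The algorithm sweeps a bounded number of cubes of each size, so its total cost is

$$O\Big(\sum_{n=0}^{J}\sum_{l=0}^{n}2^{l(k-1)}\Big).$$

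This is $O(J^2)$ for $k=1$ and $O(2^{J(k-1)})$ for $k\ge2$. Since $2^J=O(1/\delta)$, both theorems follow. ∎

## D PROOF OF THEOREM 2 AND PROPOSITION 1

### D.1 Embedding a Fixed-Point Problem

**Lemma 5.** *Let $\varepsilon>\varepsilon_k$ and $n\ge\max(k,1)$. There are $b,\zeta>0$ and a surjective $1/b$-Lipschitz map $\pi:K\to[-1,1]^n$ with the following property. Suppose that a self-map $g$ of $[-1,1]^n$ is the sum of a 1-Lipschitz map into $\mathbb R^k\times\{0\}$ and a $\zeta$-Lipschitz map. Then there is an admissible game in which deploying $a$ reveals only $g(\pi(a))$, and*

$$\pi(T(a))=g(\pi(a)).\tag{8}$$

*In particular, a $\delta$-stable $a$ gives $|g(y)-y|\le\delta/b$ at $y=\pi(a)$.*

*Proof.* By Lemma 2, choose $m_0=S(f_0)$ such that the numbers $\Lambda_j=\alpha+\tau/\lambda_j(m_0)$ satisfy $\Lambda_k<\varepsilon$, with the convention $\Lambda_0=0$. Let $e_1,\dots,e_n$ be leading orthonormal eigenvectors of $\Gamma_{m_0}$. Define

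$$M(u)=S\Big(f_0+\sum_ju_je_j\Big),\qquad \xi(m)=\big(\langle e_j,m-m_0\rangle\big)_{j\le n}.$$

Differentiating the density shows that $M$ is continuously differentiable and $\partial_jM(0)=\Gamma_{m_0}e_j=\lambda_j(m_0)e_j$. Thus $\xi\circ M$ has a local inverse $u(\cdot)$. Put

$$Y(y)=\alpha M(u(y))+\tau\Big(f_0+\sum_ju_j(y)e_j\Big),\qquad\text{so that}\qquad\partial_jY(0)=\Lambda_je_j.$$

Choose $\zeta>0$ with $\Lambda_k+\Lambda_n\zeta+\zeta(1+\zeta)\le\varepsilon$. Then choose $b$ so that $Y$ is defined on $[-b,b]^n$ and differs there from its linearization at zero by a $\zeta$-Lipschitz map. Let $\pi(m)$ be the nearest point to $\xi(m)/b$ in $[-1,1]^n$.

Take the deterministic data $Z=g(\pi(a))$ and the fixed loss $\alpha m-Y(bZ)\in H$. This game is $\alpha$-strongly monotone, and it is $\varepsilon$-sensitive by the choice of $\zeta$. The distribution $m=M(u(bZ))$ solves (2) and has $\pi(m)=Z$. This proves (8) and, as $Z$ ranges over the cube, surjectivity. ∎

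If $\varepsilon>\varepsilon_1$, take $k=n=1$ and $g(y)=-y$. Retraining then cycles from every $a$ with $\pi(a)\ne0$.

### D.2 The Case $k\ge2$

Let $v$ be as in Theorem 6, and let $\bar v$ be its multilinear interpolation, which is $2\sqrt k$-Lipschitz. With $\omega=\min(1,\zeta/(2\sqrt k))$, the map $y\mapsto y+\omega\bar v(y)$ sends $[1,N]^k$ to itself. Rescale it to a self-map $g$ of $[-1,1]^k$, and apply Lemma 5 with $n=k$.

In a grid cell with no zero corner, no two corner values are opposite, so $\|\bar v\|_1=1$ throughout the cell. There $|g(y)-y|\ge2\omega/(\sqrt kN)$. For a suitable $N$ of order $1/\delta$, a $\delta$-stable distribution therefore identifies a cell with a zero corner.

Each deployment, and the final check, can be simulated by $2^k$ queries to $v$. Repeating the learner until it succeeds finds a zero with at most $\frac32\,2^k(Q(\delta)+1)$ expected queries. Theorem 6 gives $Q(\delta)\ge c\delta^{1-k}$.

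### D.3 The Case $k=1$

We use Lemma 5 in two coordinates $(p,q)$. The learner will have to perform a binary search in $p$, with a separate search in $q$ for each useful comparison.

**Construction.** Fix $\omega=\min(1/10,\zeta/27)$ and an integer $L\ge3$. Divide $[-1,1]$ into $2^L$ equal *sectors*, each consisting of $L^2$ equal *cells*. Put $w_l=\omega^l/(2^LL^2)$.

For each $l=1,\dots,L$, put independent uniform signs at all cell endpoints, and let $\beta_l$ be their piecewise linear interpolation. Independently, let $p^*$ be the midpoint of a uniformly random sector. Let $\chi$ equal one on $[-1/8,1/8]$, vanish outside $(-1/4,1/4)$, and be linear in between. For $0\le l\le L$, define

$$\gamma_l(p)=\sum_{j=1}^lw_j\beta_j(p),\qquad\chi_l(p,q)=\chi\Big(\frac{q-\gamma_l(p)}{w_l}\Big).$$

Writing $[\,\cdot\,]$ for truncation to $[-w_L,w_L]$, set

$$g(p,q)=\Big(p-\omega[p-p^*]\chi_L,\ \ G(p,q)\Big),\qquad G=\sum_{l=1}^Lw_l\beta_l\chi_{l-1}.$$

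This is a self-map of $[-1,1]^2$.

Say that $(p,q)$ *passes level $l$* if $|q-\gamma_l(p)|<w_l/4$, or equivalently $\chi_l>0$. Passing level $l\ge1$ implies $|q-\gamma_{l-1}|<5w_l/4\le w_{l-1}/8$, so $\chi_{l-1}=1$. Hence at each point at most one $\chi_l$ lies strictly between zero and one.

We have $\sum_lw_l|\beta_l'|\le2\omega$. Almost everywhere, at most one $\nabla\chi_l$ is nonzero, and its norm is at most $12/w_l$. It follows that $G$ is $14\omega$-Lipschitz and $g(p,q)-(p,0)$ is $27\omega$-Lipschitz. Lemma 5 applies.

**Approximate fixed points.** Suppose that $l\le L$ is the first failed level.

- If $l=0$, then $G=0$ and $|q-G|\ge w_0/4$.
- If $l\ge1$ and $\chi_{l-1}=1$, then $G=\gamma_l$ and $|q-G|\ge w_l/4$.
- If $l\ge1$ and $\chi_{l-1}<1$, then $|q-G|\ge w_{l-1}/8-w_l\ge w_l/4$.

A point with residual at most $\omega w_L/2$ must therefore pass every level. It then has $G=\gamma_L$, hence $\chi_L=1$, and hence $|p-p^*|\le w_L/2$. In particular, it lies in the target sector.

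**A stronger oracle.** At a query $(p,q)$, reveal the signs at both ends of the cell of $p$, level by level, through the first failed level. If no level fails, also make a *comparison*: reveal whether the target sector is to the left of, equal to, or to the right of the queried sector. This information determines $g(p,q)$.

Consider a deterministic algorithm with $N\le L^2/100$ queries, counting its output as the last query. Let $D_t$ be the number of levels of signs revealed at query $t$. Let $E_t$ be the largest $D_{t'}$ among earlier queries in the same or an adjacent cell, or zero if there are none. Put $X_t=\max(D_t-E_t,0)$.

Given the past, the signs above level $E_t$ at both endpoints are independent and uniform. Flipping the level-$l$ sign at the nearer endpoint changes $\gamma_l(p)$ by at least $w_l$. Each such level is therefore passed with conditional probability at most $1/2$. Thus $\mathbb EX_t\le2$, and $\sum_tX_t\le20N$ with probability at least $0.9$.

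**Counting comparisons.** At the end of the run, group the queried cells into maximal sequences of consecutive cells. Each group has at most $L^2$ cells and meets at most two sectors. Within a group, query $t$ raises the running maximum of $D$ by at most $X_t$. A group containing a comparison therefore contributes at least $L$ to $\sum_tX_t$. With probability at least $0.9$, comparisons occur in at most $40N/L\le0.4L$ distinct sectors.

For fixed signs, the algorithm is a comparison search for the target. At most $2^j-1$ targets can be hit within its first $j$ distinct compared sectors. Its success probability is therefore at most $0.1+2^{-0.6L}<2/3$. Averaging over the random seed gives the same bound for randomized algorithms.

Choose the largest $L$ with $\delta\le b\omega w_L/2$. Then $L$ has order $\log(1/\delta)$, so $Q(\delta)\ge c\log^2(1/\delta)$.

### D.4 The Case $k=0$

Apply Lemma 5 with $n=1$ to $g(q)=G(-1,q)$, which is $14\omega$-Lipschitz. A point with residual at most $\omega w_L/2$ passes every level, which requires $\sum_tX_t\ge L$. With $N$ queries, this has probability at most $2N/L$. Hence $Q(\delta)\ge c\log(1/\delta)$, completing the proof of Theorem 2. ∎

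### D.5 Proof of Proposition 1

The convex set $K_w$ is infinite-dimensional. For every $n$, it therefore contains a cube $\{m_0+b\sum_jy_je_j:y\in[-1,1]^n\}$ with orthonormal $e_j$. Define $\pi$ as in Lemma 5 and put

$$\mathcal L(a,m)=\alpha\Big(m-m_0-b\sum_jg_j(\pi(a))e_j\Big).$$

This game is admissible for every $(\varepsilon/\alpha)$-Lipschitz self-map $g$ of $[-1,1]^n$. Its unique equilibrium for the data induced by $a$ is the point where the loss vanishes, so (8) holds. The argument of Appendix D.2, with $\zeta=\varepsilon/\alpha-1$, gives a lower bound $c_n\delta^{1-n}$ for every $n\ge2$. ∎

## E PROOF OF THEOREM 4

**Part (a).** Fix $m\in K$ and $t\in(0,1)$. Extend functions to a half-open cube containing $\Omega$. Up to constants, we may take its side to be one. Split a dyadic cube $C$ of side $\ell$ whenever $m(C)\ell^{2s-d}>t$.

At depth $l$, at most $\min(2^{ld},2^{-l(2s-d)}/t)$ cubes are split. Summing over $l$ shows that the final partition has $O(t^{-d/(2s)})$ cubes. On each of them, impose the orthogonality conditions of Theorem 7. On the resulting subspace, whose codimension is $O(t^{-d/(2s)})$,

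$$V_m(f)\le\int f^2\,dm\le c't\|f\|^2.$$

The min-max principle gives the upper bound.

For the lower bound, let $m$ be the product of $\mu$ and the uniform law on $\mathcal X$. It dominates a multiple of Lebesgue measure on a cube in $\Omega$. Divide this cube into $N^d$ equal cubes. In each, put a rescaled copy of a fixed nonzero smooth bump whose integral in $x$ vanishes for every $\theta$. On the span of these bumps,

$$V_m(f)=\int f^2\,dm\ge cN^{-2s}\|f\|^2.$$

Hence $\lambda^*_{N^d}\ge cN^{-2s}$, which gives the lower bound for all $j$.

**Part (b).** On an interval of length $\ell$, the least value of $\int(f^2+f'^2)$ with endpoint values $u,v$ is attained when $f''=f$. It equals

$$\tfrac12(u+v)^2\tanh(\ell/2)+\tfrac12(u-v)^2\coth(\ell/2).\tag{9}$$

Take $j+1$ equally spaced nodes in $[-1,1]$. Let $m$ give mass $1/(2j)$ to each endpoint and $1/j$ to every other node. The continuous functions that satisfy $f''=f$ between nodes and have zero $m$-mean form a $j$-dimensional space. If their nodal values are $u_0,\dots,u_j$, then (9) gives

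$$\|f\|^2\le\coth(1/j)\sum_{i=1}^j(u_{i-1}^2+u_i^2)=2j\coth(1/j)\,V_m(f).$$

This proves the lower bound.

For the upper bound, Lemma 2 lets us assume that $m$ has a positive density. Put $t=\tanh(1/j)/j$. Moving from left to right, cut off an interval $I$ whenever $m(I)\tanh(|I|/2)$ reaches $t$. This produces at most $j$ intervals, including any remainder. Otherwise, the arithmetic-geometric mean inequality and concavity of $\tanh$, applied to the first $j$ intervals, would give

$$t=\Big(\prod_{i\le j}m(I_i)\Big)^{1/j}\Big(\prod_{i\le j}\tanh(|I_i|/2)\Big)^{1/j}<\frac{\tanh(1/j)}j=t.$$

Require $f$ to have the same conditional $m$-mean on all the intervals. These are at most $j-1$ linear conditions. By (9), the squared oscillation of $f$ on $I$ is at most $2\tanh(|I|/2)\|f\|_{H^1(I)}^2$. A variance is at most one quarter of the squared oscillation, so

$$V_m(f)\le\sum_i\tfrac12\,m(I_i)\tanh(|I_i|/2)\,\|f\|_{H^1(I_i)}^2\le\tfrac t2\|f\|^2.$$

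Thus $\lambda_j(m)\le t/2$.

**Part (c).** Choose the least $N\ge1$ with $N^d\ge2\operatorname{rank}P$. Normalize the $N^d$ bumps from part (a) in $H$. They are orthonormal, and each has supremum norm at least $cN^{d/2-s}$.

Their span meets $\ker P$ in dimension at least $N^d/2$. The orthogonal projection onto this intersection has trace at least $N^d/2$, so one of its diagonal entries in the basis of bumps is at least $1/2$. The intersection therefore contains a unit vector $f$ with a coefficient of size at least $1/\sqrt2$.

The oscillation of $f$ is at least $cN^{d/2-s}/\sqrt2$. Let $m$ put equal masses at a maximum and a minimum of $f$. Then $\lambda\ge V_m(f)\ge c^2N^{d-2s}/8$. Since $N^d=O(1+\operatorname{rank}P)$, the claim follows. ∎
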